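# SHARP BOUNDS FOR INCREMENTALLY OPTIMAL ALLOCATIONS OF SEVERAL KINDS OF EFFORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stone proved that incrementally optimal allocations of one kind of effort over a continuous space are totally optimal, and later showed that this fails under multiple constraints. This paper treats $d$ separately budgeted kinds of effort whose contributions add, with weights depending on location. The return is any separable Borel functional that is concave at the atoms of the space. The loss after $k$ increments is bounded by the integral of the area of $\min\{k,d\}-1$ rectangles determined by the return function. The bound is sharp, and $d=1$ gives Stone's theorem without its interior hypothesis. Provided no kind of effort runs out of room, we also determine exactly which orders of release guarantee total optimality.

For a class of detection laws that includes the exponential, inverse cube, and definite range laws, we find the least upper bound of the optimal detection probability, given the probability obtained incrementally. The same is done for myopic search for a moving target. Under the exponential law, incremental planning with two kinds of effort secures more than 73 percent of the optimal probability for a stationary target, whatever the number of increments.

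## 1. INTRODUCTION

A large search is seldom carried out with one kind of equipment. Aircraft may be the better searchers in one part of the area and ships in another, and hours of one cannot be traded for hours of the other. If these resources are released a little at a time, it is natural to use each release so as to gain as much detection probability as possible. We ask how far the resulting search can fall short of one planned with all the resources in view.

Let $f$ be the density of the target's location. For $j=1,\dots,d$, let $a_j(x)$ be the sweep width of the $j$th kind of effort at $x$, and let $q^j(x)$ be the density of that effort. The probability of detection is

$$\int f(x)\,b\Big(\sum_{j=1}^d a_j(x)q^j(x)\Big)dx, \tag{1.1}$$

where $b$ is the detection law, and each of the integrals $\int q^j$ is separately limited. With finitely many locations and concave returns, this is a multiple-resource problem of the type studied by Einbu [6].

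For $d=1$ and exponential $b$, Koopman [9] found that incremental planning loses nothing. Stone [11, Theorems 2.1 and 2.2] proved this for arbitrary Borel returns on Euclidean space, with amounts of effort interior to their range, and for concave returns on a countable space. In [13] he allowed an increasing cost function and gave a counterexample for multiple constraints; see also [12, Sections 3.3 and 3.4]. The question also arises for a moving target, where each period has its own budget. Brown [2] compared optimal plans with incrementally optimal, or *myopic*, plans. Washburn [15] gave an upper bound on the optimum that can be computed from a given plan.

The closest a priori bounds known to us come from the study of greedy algorithms. For increasing submodular objectives, Fisher, Nemhauser, and Wolsey [7] obtained a factor of 2; see [4] for the use of submodularity in search by unlike agents. For finitely many locations with increasing concave returns $g$, Eghbali and Fazel [5, Lemma 1 and Theorem 1] bound the loss by the sum of the intercepts $g(u)-ug'(u)$ at the final allocation. This bound takes no account of the number of kinds or increments, and it does not in general vanish when $d=1$. For the usual detection laws its worst-case factor is again 2. Rules other than the incremental one are studied in [3] and [5], but are not our subject.

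In section 2 we prove a sharp bound on the loss that contains both of Stone's theorems and refines the intercept bound. In section 3 we characterize the orders of release under which there is no loss, assuming that no kind of effort runs out of room. Section 4 concerns a class of laws $b$ containing the three classical ones. If $k$ increments yield detection probability $P<1$, we show that the optimal probability satisfies

$$P^*\le P+(1-P)\,b\Big(\frac{\kappa_{n-1}P}{1-P}\Big),\qquad n=\min\{k,d\}, \tag{1.2}$$

where $\kappa_m$ is the largest area of $m$ adjacent rectangles under the graph of $b'$. The bound is best possible for every law in the class, every $d$ and $k$, and every $0<P<1$. With $n=k$ it holds, and is best possible, for myopic search over $k$ periods with arbitrary target motion. The extremal examples release one kind of effort at a time. We do not claim sharpness when the kinds must be released in fixed proportions.

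We use the following framework. Let $\mu$ be a $\sigma$-finite Borel measure on a Borel subset $R$ of Euclidean space. Integrals are over $R$ and with respect to $\mu$ unless otherwise indicated. Let $\Omega\subset R\times[0,\infty)$ be a Borel set whose sections $Y(x)$ contain $0$, and let $e$ be a real Borel function on $\Omega$ with $e(x,0)=0$. Our only assumption on the shape of $e$ is that

$$Y(x)\text{ is an interval and }e(x,\cdot)\text{ is concave whenever }\mu(\{x\})>0. \tag{1.3}$$

This is vacuous for Lebesgue measure.

Fix Borel functions $a_1,\dots,a_d:R\to[0,\infty)$, and put $S_j=\{x:a_j(x)>0\}$. The *coverage* of $q=(q^1,\dots,q^d)$ is $Wq=\sum_j a_jq^j$. Let $\Phi$ consist of the Borel $q$ such that each $q^j$ is nonnegative, integrable, and zero off $S_j$, that $Wq(x)\in Y(x)$ for all $x$, and that $e(\cdot,Wq(\cdot))$ is integrable. Allocations that agree a.e. are identified. For $q\in\Phi$ put

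$$E(q)=\int e(x,Wq(x)),\qquad C(q)=\Big(\int q^1,\dots,\int q^d\Big).$$

The words *increasing* and *decreasing* are used in the weak sense, and $b'$ denotes the right derivative of $b$.

## 2. LOSS THEOREM

Let $0=q_0\le q_1\le q_2\le\cdots$ belong to $\Phi$. As in [11], the sequence is *incrementally optimal* if

$$E(q_i)=\max\{E(q):q\in\Phi,\ q\ge q_{i-1},\ C(q)=C(q_i)\}\qquad\text{for }i\ge1.$$

It is *totally optimal* if the same holds without the condition $q\ge q_{i-1}$. We write

$$u_i=Wq_i,\qquad h_i=q_i-q_{i-1},\qquad J_i=\Big\{j:\int h_i^j>0\Big\}.$$

Kind $j$ is *saturated* by $q$ if $\int q^j>0$ and $Wq(x)$ is the largest element of $Y(x)$ for a.e. $x\in S_j$. This cannot happen when $Y(x)=[0,\infty)$.

Let $g$ be a real function on a set $Y\subset[0,\infty)$ containing $0$, with $g(0)=0$. Its set of supporting slopes at $v\in Y$ is

$$\partial g(v)=\{s:\ g(y)-g(v)\le s(y-v)\text{ for all }y\in Y\}.$$

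For $m\ge1$ and positive $u\in Y$, define

$$G_m(g,u)=\sup\sum_{l=1}^m(s_l-\sigma)(v_l-v_{l-1}), \tag{2.1}$$

where the supremum is over points $0=v_0\le v_1\le\dots\le v_m\le u$ of $Y$ and slopes $s_1\ge\dots\ge s_m\ge\sigma$ with $s_l\in\partial g(v_l)$ and $\sigma\in\partial g(u)$. If $\partial g(u)$ is empty, we take this quantity to be $\infty$. When $m\le0$ or $u=0$, put $G_m(g,u)=0$.

Appending the point $u$ with slope $\sigma$ shows that $G_m$ increases with $m$. For smooth concave $g$ on $[0,\infty)$, it is the largest area of $m$ adjacent rectangles lying below the graph of $g'$ and above the level $g'(u)$.

We need two standard results. The first is Lyapunov's theorem [10]: if $\varphi$ is an integrable function with values in a Euclidean space and the measure is nonatomic, then the set of integrals $\int_D\varphi$ over measurable $D$ is convex.

The second is a consequence of von Neumann's selection theorem [8, Theorems 18.1 and 21.10]. Suppose $\Gamma\subset R\times\mathbb R^N$ is Borel and its projection on $R$ is not null. Then $\Gamma$ contains the graph of a Borel function defined on a Borel set $D$ with $0<\mu(D)<\infty$. By shrinking $D$, we may suppose that it is a single atom or contains no atom, and that any finitely many given real Borel functions are bounded on it.

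The first half of the next proof is the usual derivation of a pointwise multiplier rule, as in [1] and [14]. The induction in the second half is Stone's argument in [11], applied to multipliers that now depend on $x$.

**LEMMA 2.1:** Let $(q_1,\dots,q_k)$ be incrementally optimal, and suppose no kind is saturated by $q_k$. Then there are real numbers $\lambda_i^j$, for $i\le k$ and $j\in J_i$, such that the functions

$$\tau_i(x)=\min\{\lambda_i^j/a_j(x):j\in J_i,\ x\in S_j\},\qquad \sigma_i=\min\{\tau_1,\dots,\tau_i\},$$

with $\min\emptyset=\infty$, have the following properties for a.e. $x$.

(a) If $h_i^j(x)>0$, then $\lambda_i^j/a_j(x)=\sigma_i(x)$.

(b) If $\sigma_i(x)<\infty$, then $\sigma_i(x)$ is a supporting slope of $e(x,\cdot)$ at $u_i(x)$. Otherwise $u_i(x)=0$.

**PROOF:** Fix $i$ with $J_i$ nonempty. Let $H$ be the set of $h\ge0$ such that $q_{i-1}+h\in\Phi$, $h^j=0$ for $j\notin J_i$, and $h=h_i$ at all but finitely many atoms. Write $c(h)=(\int h^j)_{j\in J_i}$ and

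$$K=\{(c(h),y):h\in H,\ y\le E(q_{i-1}+h)\}.$$

To see that $K$ is convex, take $h,\bar h\in H$ and $0<\theta<1$. Let $R_0$ be $R$ with its countably many atoms removed. By Lyapunov's theorem, some $D\subset R_0$ carries the fraction $\theta$ of the integrals over $R_0$ of $h-\bar h$ and of $e(\cdot,u_{i-1}+Wh)-e(\cdot,u_{i-1}+W\bar h)$. Use $h$ on $D$, $\bar h$ on $R_0\setminus D$, and $\theta h+(1-\theta)\bar h$ on the atoms. The result belongs to $H$ and has cost $\theta c(h)+(1-\theta)c(\bar h)$. By (1.3), its return is at least the corresponding average of the two returns.

Incremental optimality places $(c(h_i),E(q_i))$ on the boundary of $K$. Hence there is $(\lambda_i,\beta)\ne0$, with $\beta\ge0$, such that

$$\beta E(q_{i-1}+h)-\lambda_i\cdot c(h)\le\beta E(q_i)-\lambda_i\cdot c(h_i)\qquad\text{for }h\in H. \tag{2.2}$$

Suppose $\beta=0$, and let $j\in J_i$. Since $j$ is not saturated and $u_i\le u_k$, the Borel set

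$$\{(x,z):x\in S_j,\ z>0,\ u_i(x)+a_j(x)z\in Y(x)\}$$

has nonnull projection. Choose a selection $z$ on a set $D$ as above, with $z$ and $e(\cdot,u_i+a_jz)$ bounded, and add it to $h_i^j$. This gives a member of $H$ in which only the $j$th cost has increased, so $\lambda_i^j\ge0$. On the other hand, replacing $h_i$ by $0$ on $R_0$ and on a sufficiently large finite set of atoms strictly decreases every coordinate of the cost. Then (2.2) forces $\lambda_i=0$, a contradiction. We may therefore take $\beta=1$.

It follows that, for a.e. $x$, the vector $h_i(x)$ maximizes the pointwise Lagrangian

$$e\Big(x,u_{i-1}(x)+\sum_j a_j(x)z^j\Big)-\sum_{j\in J_i}\lambda_i^jz^j \tag{2.3}$$

over those $z\ge0$ for which it is defined and for which $z^j=0$ unless $j\in J_i$ and $x\in S_j$. Otherwise a selection of strictly better vectors, bounded together with their returns, could be substituted for $h_i$ on a set $D$, contrary to (2.2).

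Having done this for each $i$, fix a nonexceptional $x$, omit it from the notation, and put $g=e(x,\cdot)$ and $\sigma_0=\infty$. We prove (a) and (b) by induction on $i$. If $\tau_i=\infty$, then $h_i=0$ and nothing changes.

Suppose $\tau_i<\infty$. In (2.3), the least charge for an additional coverage $w$ is $\tau_iw$, and it is obtained only by using kinds with $\lambda_i^j/a_j=\tau_i$. Thus $h_i^j>0$ implies $\lambda_i^j/a_j=\tau_i$, and

$$g(y)-\tau_iy\le g(u_i)-\tau_iu_i\qquad\text{for }y\in Y,\ y\ge u_{i-1}. \tag{2.4}$$

If $\sigma_{i-1}=\infty$, then $u_{i-1}=0$ and both assertions follow. If not, (2.4) and the induction hypothesis give

$$\tau_i(u_i-u_{i-1})\le g(u_i)-g(u_{i-1})\le\sigma_{i-1}(u_i-u_{i-1}).$$

When $\tau_i>\sigma_{i-1}$, this forces $u_i=u_{i-1}$, and again nothing changes. When $\tau_i\le\sigma_{i-1}$, we have $\sigma_i=\tau_i$, which gives (a). Moreover, for $y\in Y$ with $y<u_{i-1}$,

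$$g(y)-g(u_{i-1})\le\sigma_{i-1}(y-u_{i-1})\le\tau_i(y-u_{i-1}).$$

Hence (2.4) extends to all $y\in Y$, which is (b). This proves the lemma.

Let $d(x)$ be the number of kinds $j$ with $x\in S_j$.

**THEOREM 2.2:** Let $(q_1,\dots,q_k)$ be incrementally optimal, and put $n(x)=\min\{k,d(x)\}$. Then for every $p\in\Phi$ with $C(p)=C(q_k)$,

$$E(p)-E(q_k)\le\int G_{n(x)-1}\big(e(x,\cdot),u_k(x)\big), \tag{2.5}$$

where the right side is understood as an upper integral. In particular, the sequence is totally optimal when $d=1$.

**PROOF:** We may assume that $k\ge2$ and that the integrand is finite a.e.

First suppose that some kind $j$ is saturated by $q_k$. If $u=\max Y>0$, then $\partial g(u)$ is empty or unbounded below, so $G_m(g,u)=\infty$ for $m\ge1$. Thus at a.e. $x\in S_j$ either $Y(x)=\{0\}$ or $d(x)=1$. In either case no allocation uses another kind at $x$, and $p^j(x)\le q_k^j(x)$. Since $\int p^j=\int q_k^j$, we have $p=q_k$ a.e. on $S_j$.

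Delete $S_j$ and kind $j$. The restricted sequence is incrementally optimal, because a competitor at stage $i$ can be extended by $q_i$ on $S_j$. The left side of (2.5) is unchanged, and the right side does not increase. After at most $d$ deletions, we may assume that no kind is saturated.

Kinds that belong to no $J_i$ are absent from both $p$ and $q_k$, and we omit them from sums and minima. For the others, apply Lemma 2.1 and set

$$\Lambda^j=\min\{\lambda_i^j:i\le k,\ j\in J_i\}.$$

Then $\sigma=\sigma_k$ satisfies $\sigma(x)=\min\{\Lambda^j/a_j(x):x\in S_j\}$. Both allocations vanish off $R_1=\{x:\sigma(x)<\infty\}$. On $R_1$ define

$$\rho=\sum_j(\Lambda^j-\sigma a_j)q_k^j\ge0.$$

By (b), and because $\sigma a_jp^j\le\Lambda^jp^j$,

$$e(\cdot,Wp)-e(\cdot,u_k)\le\sigma(Wp-u_k)\le\sum_j\Lambda^j(p^j-q_k^j)+\rho.$$

The sum on the right has integral zero. Therefore

$$E(p)-E(q_k)\le\int_{R_1}\sigma(Wp-u_k)\le\int_{R_1}\rho. \tag{2.6}$$

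It remains to show that

$$\rho(x)\le G_{n(x)-1}\big(e(x,\cdot),u_k(x)\big)\qquad\text{for a.e. }x\in R_1. \tag{2.7}$$

Fix a nonexceptional $x$. Let $I$ be the set of kinds with $q_k^j>0$ and $\Lambda^j/a_j>\sigma$ at $x$. Only these contribute to $\rho$, so we may suppose $I$ is nonempty. Some kind attains the minimum $\sigma$, and hence $|I|\le d(x)-1$.

For $j\in I$, let $i(j)$ be the last stage at which $h_i^j(x)>0$. By (a),

$$\sigma_k<\Lambda^j/a_j\le\lambda_{i(j)}^j/a_j=\sigma_{i(j)}. \tag{2.8}$$

In particular, $i(j)<k$. If $i_1<\dots<i_m$ are the distinct values of $i(j)$, it follows that $m\le n(x)-1$. Put

$$v_l=u_{i_l},\qquad s_l=\sigma_{i_l},\qquad w_l=\sum_{j\in I,\ i(j)=i_l}a_jq_k^j,$$

with $v_0=0$ and $s_{m+1}=\sigma$. All the coverage counted in $w_1,\dots,w_l$ is present by stage $i_l$, so $w_1+\dots+w_l\le v_l$. Since the $s_l$ decrease, (2.8) and summation by parts give

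$$\rho\le\sum_{l=1}^m(s_l-\sigma)w_l=\sum_{l=1}^m(s_l-s_{l+1})(w_1+\dots+w_l)\le\sum_{l=1}^m(s_l-s_{l+1})v_l=\sum_{l=1}^m(s_l-\sigma)(v_l-v_{l-1}).$$

By (b), the last sum is one of those in (2.1). This proves (2.7) and the theorem.

The following example shows that the supremum in (2.1) cannot be lowered for any return function.

**EXAMPLE 2.3:** Let $g$ be a Borel function on a Borel set $Y$. Take $m,u,v_l,s_l,\sigma$ as in (2.1), and put $s_{m+1}=\sigma$ and $d=k=m+1$. Give $R=[0,m+2)$ Lebesgue measure, and let $A=[0,1)$ and $B_j=[j,j+1)$. Let $e(x,\cdot)=g$ on $A$, and let $e(x,y)=s_jy$ for $x\in B_j$ and $y\ge0$. Let $a_j$ be the indicator of $A\cup B_j$.

At stage $j\le m$, place kind $j$ on $A$ with density $v_j-v_{j-1}$. At the last stage, place kind $m+1$ with density $u-v_m$ on $A$ and density $v_m$ on $B_{m+1}$. Stage $j$ maximizes (2.3) with multiplier $s_j$, so the sequence is incrementally optimal.

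Now spread kind $j$ uniformly over $B_j$ for $j\le m$, and spread all of kind $m+1$ uniformly over $A$. This increases the return by

$$\sum_{l=1}^m(s_l-\sigma)(v_l-v_{l-1}).$$

The supremum of these gains is $G_m(g,u)$, which is the right side of (2.5).

**REMARK 2.4:** Theorems 2.1 and 2.2 of [11] follow from the case $d=1$, $a_1=1$. In that paper allocations lie between possibly infinite functions $L$ and $U$. Given a competitor $p$, put $L_1=\min\{p,q_1\}$, and apply our Theorem 2.2 to the allocations $q_i-L_1$ with return

$$e(x,L_1(x)+y)-e(x,L_1(x)),\qquad 0\le y\le U(x)-L_1(x).$$

The hypothesis that $C(q_i)$ is interior to the range of $C$ is not needed. Since $Y(x)$ is arbitrary off the atoms, a strictly increasing Borel cost on a nonatomic space is also covered, by taking cost as the variable.

**REMARK 2.5:** Since $s_l(v_l-v_{l-1})\le g(v_l)-g(v_{l-1})$, each sum in (2.1) is at most

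$$g(v_m)-\sigma v_m\le g(u)-\sigma u.$$

This is the intercept that appears in [5]. Suppose $Y(x)=[0,\infty)$ and $e(x,\cdot)$ is increasing. Then supporting slopes are nonnegative, and by Lemma 2.1 they exist at $u_k(x)$ for a.e. $x$ with $u_k(x)>0$. Hence $E(p)\le2E(q_k)$, with no concavity assumed beyond (1.3).

## 3. TOTAL OPTIMALITY

We next ask when there is no loss at all. A *timetable* is a sequence $(N_1,\dots,N_k)$ of subsets of $\{1,\dots,d\}$, listing the kinds that may be released at each stage. A sequence of allocations *follows* the timetable if $J_i\subset N_i$ for each $i$.

Call the timetable *nested* if, whenever $i<l$, $j\in N_i$, and $t\in N_l$, the ratio $a_t/a_j$ is a.e. constant on $S_j$. The constant may be zero. For example, searchers that differ only in speed and radius of action from a common base form a nested timetable when they are released in order of increasing radius.

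**THEOREM 3.1:** (a) If a timetable is nested, then every incrementally optimal sequence that follows it and saturates no kind is totally optimal.

(b) If it is not nested, then there is a probability density $f$ such that, for $e(x,y)=f(x)(1-\exp(-y))$ and $Y(x)=[0,\infty)$, some incrementally optimal sequence follows the timetable and is not totally optimal.

**PROOF:** For (a), it suffices to show that $q_k$ is optimal, since the hypotheses pass to initial segments. Apply Lemma 2.1 and let $j\in J_i$. By nesting, there is a real constant $\nu_i^j$ such that

$$\min\{\lambda_i^j/a_j,\tau_{i+1},\dots,\tau_k\}=\nu_i^j/a_j\qquad\text{a.e. on }S_j.$$

Thus $\sigma_ka_j\le\nu_i^j$ a.e. on $S_j$. By (a) of the lemma, equality holds where $h_i^j>0$.

Let $p\in\Phi$ with $C(p)=C(q_k)$, and put $\theta_i^j=\int h_i^j\big/\int q_k^j$. Where $\sigma_k=\infty$, both allocations vanish. Elsewhere, (b) of the lemma gives

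$$e(\cdot,Wp)-e(\cdot,u_k)\le\sum_i\sum_{j\in J_i}\sigma_ka_j(\theta_i^jp^j-h_i^j)\le\sum_i\sum_{j\in J_i}\nu_i^j(\theta_i^jp^j-h_i^j).$$

Each term on the right has integral zero, so $E(p)\le E(q_k)$.

For (b), choose $i<l$, $j\in N_i$, and $t\in N_l$ such that $w=a_t/a_j$ is not a.e. constant on $S_j$. There are $c>0$ and sets $A,B\subset S_j$ of finite positive measure such that $w>c$ on $A$, $w<c$ on $B$, and $w$ and $1/a_j$ are bounded on $A\cup B$. Let $f=\gamma/a_j$ on $A\cup B$ and $f=0$ elsewhere, with $\gamma$ chosen so that $\int f=1$. Put $\lambda=\gamma\exp(-1)$.

At stage $i$, add kind $j$ with density $1/a_j$ on $A\cup B$. Its marginal return $fa_j\exp(-u_i)$ is then $\lambda$ on $A\cup B$ and zero elsewhere. At stage $l$, add kind $t$ with density $a_t^{-1}\log(w/c)$ on $A$. Its marginal return is then $c\lambda$ on $A$ and smaller elsewhere. Add nothing at the other stages. By concavity, each increment maximizes a pointwise Lagrangian, so the sequence is incrementally optimal.

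After stage $l$, however, the marginal return of kind $j$ is $c\lambda/w<\lambda$ on $A$ and is still $\lambda$ on $B$. Remove a fraction $\varepsilon$ of kind $j$ from $A$ and spread it over $B$ in proportion to $1/a_j$. The derivative of the return at $\varepsilon=0$ is positive, so $q_l$ is not optimal. This proves the theorem.

## 4. DETECTION PROBABILITY

We now return to search. Let $b:[0,\infty)\to[0,1]$ be concave, with $b(0)=0$, $b'(0)=1$, and $b(y)\to1$ as $y\to\infty$. Where $b(u)<1$, put $r(u)=b'(u)/(1-b(u))$. We call $b$ *admissible* if, for all such $u$,

$$r(u)\ge1\qquad\text{and}\qquad\frac{b(u+z)-b(u)}{1-b(u)}\le b\big(r(u)z\big)\quad\text{for }z\ge0. \tag{4.1}$$

The first condition says that the detection rate never falls below its initial value. The second says that the conditional law after a failure, rescaled to have initial slope 1, does not exceed $b$.

The exponential law $1-\exp(-y)$ and the definite range law $\min\{y,1\}$ are admissible, with equality in the second condition. For the inverse cube law $b(y)=\int_0^y\exp(-\pi t^2/4)\,dt$, we have

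$$1/r(u)=\int_0^\infty\exp\big(-\pi(2ut+t^2)/4\big)\,dt.$$

This function is decreasing, is log-convex by Hölder's inequality, and equals 1 at $u=0$. Hence $r\ge1$, and

$$r(u+y)\le r(u)\,r(y)\le r(u)\,r\big(r(u)y\big).$$

Integrating over $0\le y\le z$ and using $1-b(z)=\exp(-\int_0^z r(y)\,dy)$ gives (4.1).

Put $\kappa_0=0$, and for $m\ge1$ let

$$\kappa_m=\sup\Big\{\sum_{l=1}^m s_l(v_l-v_{l-1}):0=v_0\le v_1\le\dots\le v_m,\ s_l\in\partial b(v_l)\Big\}.$$

By Remark 2.5, each sum is at most $b(v_m)$, so $\kappa_m\le1$. The next lemma turns a bound on the linearized gain into a bound on probability. The idea of bounding the optimum by linearizing at a given plan is that of [15]. We write $\mathbb E$ for expectation.

**LEMMA 4.1:** Let $b$ be admissible.

(a) $G_m(b,u)\le\kappa_mb(u)$ for $m\ge0$ and $u\ge0$.

(b) Let $u,u^*,\sigma$ be finite nonnegative random variables with $\sigma\in\partial b(u)$, and let $P=\mathbb E\,b(u)<1$. If $\kappa\ge0$ and $\mathbb E[\sigma(u^*-u)]\le\kappa P$, then

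$$\mathbb E\,b(u^*)\le P+(1-P)\,b\Big(\frac{\kappa P}{1-P}\Big).$$

**PROOF:** In (2.1) we have $\sigma\ge b'(u)\ge1-b(u)$. Terms with $v_l=0$ vanish. In the others $0\le s_l\le1$, so

$$s_l-\sigma\le s_l-s_l(1-b(u))=s_lb(u).$$

This proves (a).

For (b), put $z_0=\kappa P/(1-P)$, $\theta=b'(z_0)$, and $\alpha=b(z_0)-\theta z_0$. Then $0\le\theta\le1$, $\alpha\ge0$, and $b(y)\le\alpha+\theta y$ for $y\ge0$. We claim that

$$b(u+z)-b(u)\le\alpha(1-b(u))+\theta\sigma z\qquad\text{for }z\ge-u. \tag{4.2}$$

If $z\le0$, the left side is at most $\sigma z\le\theta\sigma z$. If $z>0$ and $b(u)=1$, it is zero. In the remaining case, (4.1) bounds it by

$$(1-b(u))(\alpha+\theta r(u)z)=\alpha(1-b(u))+\theta b'(u)z,$$

and $b'(u)\le\sigma$. Taking $z=u^*-u$ in (4.2) and averaging, we obtain

$$\mathbb E\,b(u^*)-P\le\alpha(1-P)+\theta\kappa P=(1-P)b(z_0).$$

This proves the lemma.

**THEOREM 4.2:** Let $Y(x)=[0,\infty)$ and $e(x,y)=f(x)b(y)$, where $f$ is a probability density with respect to $\mu$ and $b$ is admissible. Let $(q_1,\dots,q_k)$ be incrementally optimal, with $P=E(q_k)<1$, and let

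$$P^*=\sup\{E(p):p\in\Phi,\ C(p)\le C(q_k)\}.$$

Then (1.2) holds with $n=\min\{k,d\}$.

**PROOF:** Since $b$ is increasing, we need only consider $p$ with $C(p)=C(q_k)$. No kind is saturated, so (2.6) and (2.7) apply. At points of $R_1$ where $f=0$, we have $\rho=0$ and $\sigma(Wp-u_k)\ge0$. Where $f>0$, Lemma 4.1(a) gives $\rho\le\kappa_{n-1}fb(u_k)$. Hence

$$\int_{R_1\cap\{f>0\}}\sigma(Wp-u_k)\le\kappa_{n-1}P.$$

Apply Lemma 4.1(b) under the probability measure $f\,d\mu$, with $u=u_k$ and $u^*=Wp$. For the supporting slope take $\sigma/f$ on $R_1$, and take 1 off $R_1$, where $u=u^*=0$. This proves the theorem.

Suppose next that the target occupies positions $X_1,\dots,X_k$ in $R$ during $k$ periods, with any joint distribution. In period $t$ the sweep width is $a_t$, and the searcher chooses a Borel function $h_t:R\to[0,\infty)$ with $\int h_t\le T_t$. Put

$$z_t=a_t(X_t)h_t(X_t),\qquad u_t=z_1+\dots+z_t,\qquad u_0=0.$$

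The probability of detection by the end of period $t$ is $\mathbb E\,b(u_t)$. A plan is *myopic* if each $h_t$ maximizes this probability, given the earlier choices. The functional is no longer separable over $R$, but the same bound holds.

**THEOREM 4.3:** Let $b$ be admissible. Suppose a myopic plan has detection probability $P<1$ after $k$ periods, and let $P^*$ be the supremum of this probability over all plans. Then (1.2) holds with $n=k$.

**PROOF:** Let $z_t^*$ and $u_t^*$ belong to another plan, and put $\delta_t=z_t^*-z_t$. Let $s_t$ be the right derivative of $b$ at $u_t$ where $\delta_t\ge0$, and the left derivative where $\delta_t<0$.

For $0<\varepsilon\le1$, the quotient $[b(u_t+\varepsilon\delta_t)-b(u_t)]/\varepsilon$ has nonpositive expectation, since the plan is myopic. By concavity it is at least $-1$ and increases to $s_t\delta_t$ as $\varepsilon$ decreases to zero. Monotone convergence gives $\mathbb E[s_t\delta_t]\le0$.

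Put $\sigma_t=\min\{s_1,\dots,s_t\}$. Then $b'(u_t)\le\sigma_t\le s_t$, so $\sigma_t\in\partial b(u_t)$. Where $z_t>0$, the coverage $u_t$ exceeds all earlier coverages, and so $s_t=\sigma_t$. Consequently

$$\sigma_k(u_k^*-u_k)\le\sum_{t=1}^k(s_tz_t^*-\sigma_kz_t)=\sum_{t=1}^ks_t\delta_t+\sum_{t=1}^{k-1}(\sigma_t-\sigma_k)(u_t-u_{t-1}).$$

The last sum is at most $G_{k-1}(b,u_k)\le\kappa_{k-1}b(u_k)$. Thus $\mathbb E[\sigma_k(u_k^*-u_k)]\le\kappa_{k-1}P$, and the theorem follows from Lemma 4.1(b).

We now show that neither theorem can be improved for any admissible law or any value of $P$.

**EXAMPLE 4.4:** Fix an admissible $b$, an integer $n\ge1$, and $0<P<1$. After discarding zero terms in the definition of $\kappa_{n-1}$, we may choose $m\le n-1$, points $0=v_0<\dots<v_m$, and slopes $s_l\in\partial b(v_l)$ with $0<s_l\le1$, so that

$$\kappa=\sum_{l=1}^m s_l(v_l-v_{l-1})$$

is as close to $\kappa_{n-1}$ as we please. Take $u>v_m$ with $b(u)>P$, and put $\gamma=P/b(u)$.

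Let the target be uniform on $[0,1]$, and let $A=[0,\gamma)$ and $B=[\gamma,1]$. For $l\le m$, let $a_l=1/s_l$ on $A$ and $a_l=1$ on $B$. Let $a_{m+1}$ be the indicator of $A$. Any further kinds or stages receive no effort.

At stage $l\le m$, place kind $l$ on $A$ with density $s_l(v_l-v_{l-1})$. This maximizes (2.3) with multiplier 1, because $s_l\in\partial b(v_l)$ and $b(y)\le y$. At stage $m+1$, use kind $m+1$ to raise the coverage of $A$ uniformly to $u$, which is optimal by concavity. The sequence is incrementally optimal, and its detection probability is $\gamma b(u)=P$.

A planner who instead spreads the first $m$ kinds over $B$ obtains

$$\gamma\,b(u-v_m)+(1-\gamma)\,b\Big(\frac{\kappa\gamma}{1-\gamma}\Big).$$

As $u\to\infty$ and $\kappa\to\kappa_{n-1}$, this tends to the right side of (1.2). Thus Theorem 4.2 is sharp. Since each kind is used at only one stage, the example is also a myopic plan with $X_1=\dots=X_k$, and Theorem 4.3 is sharp as well.

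The same probabilities arise from target motion with a single sensor. Let the sweep width be 1 on $[0,\infty)$ and zero on the negative axis, and let $\xi$ be uniform on $[0,1]$. With $a_t$ as above, take $X_t=\int_0^\xi dx/a_t(x)$ for $t\le m$. Take $X_{m+1}=\xi$ if $\xi\in A$, and $X_{m+1}=-1$ otherwise. A change of variable in each period recovers the example.

**REMARK 4.5:** Since $b(y)\le y$, (1.2) gives $P\ge P^*/(1+\kappa_{n-1})$. Letting $P\to0$ in Example 4.4 shows that this constant is best possible. For the exponential law,

$$\kappa_m=\max_{v\ge0}\,(v+\kappa_{m-1})\exp(-v)=\exp(\kappa_{m-1}-1).$$

The infimum of $P/P^*$ for $n=1,2,3,4$ is therefore $1$, $0.731$, $0.653$, and $0.615$, to three places. It decreases to $1/2$ as $n\to\infty$ but exceeds $1/2$ for every finite $n$. For the inverse cube law, $\kappa_1=\sqrt{2/\pi}\,\exp(-1/2)$, and the infimum for $n=2$ is about $0.674$. For the definite range law, $\kappa_1=1$, so the infimum is already $1/2$ when $n=2$.
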